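# A SHARP FINITE-WINDOW CERTIFICATE FOR HIDDEN DEPENDENCE: CONDITIONAL CONFORMAL COVERAGE WITHOUT A MIXING ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much hidden dependence can a calibration window rule out by itself? A rule sees $n$ scores and either refuses or releases their conformal threshold for use $h$ steps later. It must release on i.i.d. scores. Released thresholds must have asymptotically nominal coverage conditionally on the window, uniformly over all stationary processes with $K$ unobserved states and arbitrary emissions. No mixing is assumed. For $K\to\infty$, we prove that such a rule exists if and only if
$$K=o(n),\qquad h=o(n),\qquad \log K=o(h).$$
For $h\gg\log n$ the rule runs in polynomial time and does not know $K$: it looks for approximate repeats in the sequence of misses. We also find exact minimax values at the boundary. With $\kappa n$ states, the unavoidable mean squared conditional coverage error at level $\alpha$ is $\alpha(1-\alpha)\min\{1,\kappa\}$. The same value holds over all stationary processes whose past and future share at most $\kappa\log n$ nats. When $(\log K)/h\to r$, the value for every convex Lipschitz loss is an explicit rate–distortion function of $r$.

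## 1 INTRODUCTION

Coverage bounds for split conformal prediction on time series contain a dependence coefficient that the user rarely knows (Oliveira et al., 2024; Barber & Pananjady, 2026). One would like the calibration scores themselves to show when the threshold can be trusted.

**Two known answers and the gap between them.** Anonymous (2026), our starting point, constructs stationary processes that look identical in a finite window but differ in dependence and in miss probability. That paper also gives a positive route, Route M. It needs an observed Markov state, a declared state space, separate transition evidence and a certified contraction coefficient. Its guarantee is marginal and counts refusal as coverage. The counterexamples are themselves finite-state processes, so finiteness is not what separates the two answers. It could be the visibility of the state, the number of states, or the speed of mixing.

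**Our contribution: the size of the memory decides.** The state can be hidden, and the chain can mix arbitrarily slowly. Once a short gap separates calibration from deployment, the scores alone certify conditional coverage against any sublinear number of states.

The reason is a pigeonhole principle. If $K\ll n$, most times revisit a state. If states predict misses far ahead, the miss patterns following visits to a common state resemble one another. This resemblance can be detected without identifying any state.

**Contributions.**

- **P1. Score-only certificate** (Theorem 2.4). One polynomial-time rule has a finite-sample conditional guarantee for all $K$ at once, and releases on mixing scores. The threshold and the certificate use the same window.
- **P2. Exact boundary** (Theorem 2.5). The three conditions in the abstract are necessary and sufficient, with no logarithmic slack.
- **P3. Exact minimax values** (Theorem 2.6). We compute the limiting error for logarithmic gaps, for linearly many states, and for a class with no finite-state structure.

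Table 1: Ledger of claims. The last three rows assume $h=o(n)$.

| Regime | Loss | Limiting minimax error |
|---|---|---|
| $K+h=o(n)$ and $\log K=o(h)$ | convex | $0$ |
| $(\log K)/h\to r$ and $K\log K=o(n)$ | convex | $\Psi(r)$, defined in (3) |
| $K/n\to\kappa$ and $h\gg\log n$ | squared | $\alpha(1-\alpha)\min\{1,\kappa\}$ |
| Past–future information at most $\kappa\log n$, and $h\gg\log n$ | squared | $\alpha(1-\alpha)\min\{1,\kappa\}$ |

**Related work.** Testing conditional coverage through the miss sequence goes back to Christoffersen (1998). Our statistic is an averaged matrix profile (Yeh et al., 2016), in the spirit of the analogues of Lorenz (1969). Its use as a coverage certificate is, to our knowledge, new. Sharan et al. (2018) exploit the fact that $K$ states pass at most $\log K$ nats to the future. Two of our witnesses adapt the random cycle in Theorem 2.8 of Anonymous (2026). Hiding a variable in the fine digits of another is familiar from Shah & Peters (2020). Section 2.4 compares the nearest theorems.

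**What is not claimed.** We do not estimate a mixing coefficient, and we do not obtain exactly nominal coverage at finite $n$. The bound on memory remains a premise, although the polynomial-time rule does not take it as an input.

## 2 SCORE-ONLY CONFORMAL CERTIFICATION

### 2.1 SETUP AND ASSUMPTIONS

Fix $\alpha\in(0,1)$. Logarithms are natural, and $\mathrm{kl}(y\|\alpha)$ is the Bernoulli relative entropy. The scores $(S_t)_{t\in\mathbb Z}$ are real and strictly stationary. Write $\beta_S(w)$ for the absolute regularity coefficient between $(S_t)_{t\le0}$ and $(S_t)_{t\ge w}$.

The window is $O_n=(S_1,\dots,S_n)$. The conformal threshold is the order statistic $\hat q=S_{(k)}$ with $k=\lceil(n+1)(1-\alpha)\rceil$. For a gap $h\ge1$, the target is
$$\pi=\Pr\{S_{n+h}>\hat q\mid O_n\}.$$

**Definition 2.1 (Process classes).**

- A process belongs to $\mathcal H_K$ if there is a process $Z_t\in[K]$, jointly stationary with the scores, with the following property. Given $\mathcal F_t=\sigma(Z_s,S_s:s\le t)$, the law of $(S_s)_{s>t}$ depends only on $Z_t$.
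- A process belongs to $\mathcal I_\Lambda$ if the mutual information between $(S_t)_{t\le0}$ and $(S_t)_{t\ge1}$ is at most $\Lambda$. For this class, $\mathcal F_t=\sigma(S_s:s\le t)$.

The class $\mathcal H_K$ contains every stationary hidden Markov model with at most $K$ states and any emission kernel, including periodic and reducible models. It also contains the sequence of maxima over equally spaced disjoint blocks of such a model.

**Definition 2.2 (Exposure and value).** A *loss* is a convex $L$-Lipschitz function $\psi:[0,1]\to[0,\infty)$ with $\psi(\alpha)=0$. Examples are undercoverage $(y-\alpha)_+$ and the squared loss $(y-\alpha)^2$.

A *rule* releases with probability $\phi(O_n)$. Its *exposure* over a class is $\sup_P\mathbb E_P[\phi\,\psi(\pi)]$. A sequence of rules is *live* if $\mathbb E\phi\to1$ under i.i.d. $\mathrm{Unif}(0,1)$ scores.

Let $h$ and the class depend on $n$. The *value* is $v$ if every live sequence has exposure at least $v-o(1)$ and some live sequence has exposure at most $v+o(1)$.

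All upper bounds are proved for $\pi^*=\Pr\{S_{n+h}>\hat q\mid\mathcal F_n\}$, which conditions on the whole past, including any hidden states. They pass to $\pi$ by Jensen's inequality. All lower bounds are proved for $\pi$, using Markov chains with memoryless emissions.

### 2.2 REPEAT AUDIT AND FAIL-CLOSED RELEASE

Choose integers $w\ge1$ and $1\le\ell\le h$ with $\ell<n$. Put
$$\eta=6\Big(\frac{w\log n}{n}\Big)^{1/3},\qquad m=\lceil\eta n\rceil,\qquad e_a=\sqrt{\frac{12w\log n}{a}} .$$
We assume $n\ge2$ and $\eta<\min\{\alpha,1-\alpha\}$. These imply $n\ge5$, $k\le n$ and $\max\{e_m,1/n\}\le\eta/4$.

The *pattern* of a threshold $q$ is $x(q)=(\mathbf 1\{S_t>q\})_{t\in[n]}$. A *stretch* is a run of $m$ consecutive indices of the window. Call $q$ *$\delta$-balanced* on a stretch if the fraction of its scores exceeding $q$ is within $\delta$ of $\alpha$.

Given a set $\mathcal X\subseteq\{0,1\}^n$ of acceptable patterns, the *gate* releases exactly when both checks pass:

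- **(R1)** The threshold $\hat q$ is $\eta$-balanced on every stretch.
- **(R2)** Every $q$ that is $\eta$-balanced on some stretch is $2\eta$-balanced on every stretch and has $x(q)\in\mathcal X$.

For a pattern $x$, write $x_{[t]}=(x_{t+1},\dots,x_{t+\ell})$. For $v\in[0,1]^\ell$, write $\psi(v)=\ell^{-1}\sum_j\psi(v_j)$. The largest loss that $K$ hidden labels could explain is
$$W_K(x)=\max_{A_1,\dots,A_K}\ \frac1n\sum_{i}|A_i|\,\psi\Big(\frac1{|A_i|}\sum_{t\in A_i}x_{[t]}\Big).$$
The maximum is over disjoint subsets of $[n-\ell]$, and empty sets contribute zero. Also let $D(x)=\max_{t\in[n-\ell]}\psi(x_{[t]})$.

For the squared loss, $W_K$ has a tractable upper bound. For $s,t\in[n-\ell]$ define
$$c(s,t)=\frac1\ell\sum_{j=1}^{\ell}(x_{s+j}-\alpha)(x_{t+j}-\alpha),\qquad M(x)=\frac1n\sum_{t}\ \max_{s:|s-t|\ge w}c(s,t)_+ ,$$
where an empty maximum is zero.

**Lemma 2.3 (Hidden states force repeats).** *For the squared loss, every pattern and every $K$,*
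$$W_K\le\min\Big\{D,\ M+\frac{(2w-1)K}{n}\,D\Big\}.\tag{1}$$

*Proof.* The first bound is Jensen's inequality. For the second, a nonempty set $A$ contributes $|A|^{-1}\sum_{s,t\in A}c(s,t)$ to $nW_K$. For each $t$, at most $2w-1$ indices $s$ have $|s-t|<w$, and $c(s,t)\le D$ by Cauchy–Schwarz. These pairs contribute at most $(2w-1)D$. The other pairs contribute at most $\sum_{t\in A}\max_{|s-t|\ge w}c(s,t)_+$. Sum over the $K$ sets. □

The **repeat rule** is the gate with
$$\mathcal X=\{x:\ M(x)\le2\eta^2+3e_\ell,\ \ D(x)\le\alpha(1-\alpha)+2\eta+e_\ell\},$$
where $D$ uses the squared loss. There are at most $n+1$ distinct patterns. For each, running sums give all the $c(s,t)$ in $O(n^2)$ operations. The rule therefore takes $O(n^3)$ operations.

### 2.3 THE WINDOW, THE GAP AND THE NUMBER OF STATES

**Theorem 2.4 (Score-only certificate).** *The repeat rule has the following properties, with $C$ an absolute constant.*

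(a) *For every $K$ and every $P\in\mathcal H_K$,*
$$\mathbb E_P\big[\phi\,(\pi^*-\alpha)^2\big]\le C\left\{\frac{Kw+h}{n}+\sqrt{\frac{w\log n}{\ell}}+\sqrt{\frac{\ell}{n}}\right\}.\tag{2}$$

(b) *For every stationary score process with a continuous marginal and $\beta_S(w)\le n^{-4}$, the rule releases with probability at least $1-4/n$.*

Mixing enters only in (b). Choosing $w$ too small may cause refusal, but it cannot invalidate (2).

**Theorem 2.5 (The certification boundary).** *Let $K=K_n\to\infty$ and $h=h_n\ge1$, and let $\psi$ be a loss that is positive on $(\alpha,1]$. There is a live sequence of rules whose exposure over $\mathcal H_K$ tends to zero if and only if*
$$\frac Kn\to0,\qquad\frac hn\to0,\qquad\frac{\log K}{h}\to0 .$$

To state the exact values, define for $r\in[0,\infty]$
$$\Psi(r)=\max\big\{\mathbb E\psi(Y):\ Y\in[0,1],\ \mathbb EY=\alpha,\ \mathbb E\,\mathrm{kl}(Y\|\alpha)\le r\big\}.\tag{3}$$
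This function is nondecreasing and concave, with $\Psi(0)=0$. It is upper semicontinuous by weak compactness, and hence continuous. Once $r$ reaches the entropy of $\mathrm{Bernoulli}(\alpha)$, it equals $\bar\psi:=\alpha\psi(1)+(1-\alpha)\psi(0)$.

**Theorem 2.6 (Exact minimax values).** *Let $h=o(n)$.*

(a) *Suppose $K\to\infty$, $K\log K=o(n)$ and $(\log K)/h\to r\in[0,\infty]$. For every loss, the value over $\mathcal H_K$ is $\Psi(r)$.*

(b) *Suppose $h/\log n\to\infty$ and $K/n\to\kappa\in[0,\infty]$. For the squared loss, the value over $\mathcal H_K$ is $\alpha(1-\alpha)\min\{1,\kappa\}$.*

(c) *Suppose $h/\log n\to\infty$ and $\Lambda/\log n\to\kappa\in[0,\infty]$. For the squared loss, the value over $\mathcal I_\Lambda$ is $\alpha(1-\alpha)\min\{1,\kappa\}$.*

*The repeat rule with $w=1$ and $\ell=\min\{h,\lceil\log^2n\rceil\}$ attains (b) and (c) for all $\kappa$ simultaneously.*

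For example, take $\alpha=1/2$, $\psi(y)=|y-1/2|$ and $r\le\log2$. The value in (a) is then the $\delta\in[0,1/2]$ that solves $\mathrm{kl}(1/2+\delta\,\|\,1/2)=r$. Part (c) allows continuous latent states and processes with no Markov description. The proofs are in Appendix A.

### 2.4 NEAREST THEOREMS, AND WHY THESE RESULTS DO NOT FOLLOW

- **Finite-window obstructions and Route M** (Anonymous, 2026). For a window of length $n$, the witnesses in Theorems 2.4, 2.7 and 2.8 of that paper are built on cycles of length $2^n$, $2n(n+1)$ and at least $n$. They are consistent with our boundary. *Not implied:* Route M estimates the transition matrix of an observed state. Proposition A.6.7 there shows that scores cannot identify the mixing rate of the full process. Theorem 2.4 shows that certification does not require that rate.

- **Coverage under assumed dependence.** Barber & Pananjady (2026) bound the marginal coverage loss by $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$. Oliveira et al. (2024), Zheng & Proutiere (2024) and Ramos et al. (2026) also give guarantees under mixing. Zhai et al. (2026) obtain asymptotic coverage tests under functional dependence or Gaussian long memory. *Not implied:* even $\mathcal H_2$ has no uniform rate of decay of dependence.

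- **Inference on mixing** (Hsu et al., 2019; Grunewalder & Khaleghi, 2026). These methods use one path of an observed Markov process. *Not implied:* our scores need not be Markov of any order.

- **Next-step problems with many states.** Han et al. (2018) show that estimating the entropy rate of an observed reversible chain takes order $K^2/\log K$ observations, over a wide range of relaxation times. The optimal hidden Markov prediction bound of Han et al. (2024) starts at $n\gtrsim K^2$, and they give cryptographic lower bounds for efficient predictors. *Not implied:* these tasks differ from certification across a gap, which has a linear threshold and an efficient solution.

## 3 END-TO-END RELEASE WITH NO SUPPLIED ENVELOPE

**Corollary 3.1.** *Run the repeat rule with $w=\lceil\log^2n\rceil$ and $h=\ell=\lceil\log^4n\rceil$. It releases with probability tending to one on every geometrically $\beta$-mixing stationary score process with a continuous marginal. For $n\ge n_0(\alpha)$, every $K$, and every $P\in\mathcal H_K$ with positive release probability,*
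$$\big|\Pr\{S_{n+h}>\hat q\mid\mathrm{release}\}-\alpha\big|^2\le\mathbb E\big[(\pi-\alpha)^2\mid\mathrm{release}\big]\le\frac{C'}{\Pr\{\mathrm{release}\}}\Big(\frac{K\log^2n}{n}+\frac1{\sqrt{\log n}}\Big),$$
*where $C'$ is absolute.*

*Proof.* Geometric mixing gives $\beta_S(w)\le n^{-4}$ for large $n$, so Theorem 2.4(b) applies. Release is determined by $O_n$, so the first inequality is Jensen's. The second follows from (2). □

This supplies the guarantee conditional on release that Route M lacks. Applied to block maxima, with time counted in blocks, it controls simultaneous coverage of a future block.

## 4 LIMITATIONS AND CONCLUSION

The results are theoretical, and the constants are large. At $\alpha=0.1$, the condition $\eta<\alpha$ already requires millions of scores. We do not claim that the rate in (2) is optimal.

The rule attaining Theorem 2.6(a) computes $W_K$, for which we give no efficient algorithm. The exact value remains open when $K\asymp n$ and $h\asymp\log n$ hold together. We also do not compute it for $h\asymp n$. The lower bounds in Theorem 2.6 use rough emission densities, so smooth emissions may permit more.

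Within the stated model the boundary is complete. A window of $n$ scores certifies its own conformal threshold against $K$ hidden states exactly when $K\ll n$ and $\log K\ll h\ll n$.

## REFERENCES

Anonymous. A sharp finite-window no-free-lunch for coverage-sufficient dependence: Exact block-conformal coverage under structural envelopes. Submitted to ICLR 2027, 2026.

R. F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? *ALT*, 2026. arXiv:2510.02471.

P. F. Christoffersen. Evaluating interval forecasts. *International Economic Review*, 39(4), 1998.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

S. Grunewalder and A. Khaleghi. Estimating the mixing coefficients of geometrically ergodic Markov processes. *IEEE Transactions on Information Theory*, 2026.

Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

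Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu. Entropy rate estimation for Markov chains with large state space. *NeurIPS*, 2018.

D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári, and G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 29(4), 2019.

E. N. Lorenz. Atmospheric predictability as revealed by naturally occurring analogues. *Journal of the Atmospheric Sciences*, 26(4), 1969.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

R. I. Oliveira, P. Orenstein, T. Ramos, and J. V. Romano. Split conformal prediction and non-exchangeable data. *JMLR*, 25(225), 2024.

T. R. Ramos, H. Graziadei, and L. M. C. Cabezas. Conformal prediction via transported beta laws. arXiv:2605.19024, 2026.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48(3), 2020.

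V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

C.-C. M. Yeh et al. Matrix Profile I: All pairs similarity joins for time series. *ICDM*, 2016.

P. S. Zhai, M. Cheng, and W. B. Wu. Conformal coverage of time series: Validity and inference. arXiv:2609.33868, 2026.

F. Zheng and A. Proutiere. Conformal predictions under Markovian data. *ICML*, 2024.

## APPENDIX

## A PROOFS

### A.1 From the Audited Past to the Released Future

Let $\psi'$ be a measurable subgradient with $|\psi'|\le L$. For $g,v\in[0,1]^\ell$ define the *gain*
$$\gamma(g,v)=\frac1\ell\sum_{j=1}^\ell\big[\psi(g_j)+\psi'(g_j)(v_j-g_j)\big].$$
It is affine in $v$, and $\gamma(g,v)\le\psi(v)$ by convexity. Using regular conditional laws, put
$$g_{t,j}(q)=\Pr\{S_{t+j}>q\mid\mathcal F_t\},\qquad g_t(q)=(g_{t,j}(q))_{j\in[\ell]}.$$
Extend the notation $x_{[t]}(q)$ to all $t\in\mathbb Z$.

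**Definition A.1 (Cover).** A process has a *$(K,\delta,\varepsilon)$-cover* if there are events $E_t$, each of probability at most $\varepsilon$, such that the following holds almost surely. For every $q$ there is a set $\mathcal C\subset[0,1]^\ell$ of at most $K$ points with
$$\gamma\big(g_t(q),x_{[t]}(q)\big)\le\max_{g\in\mathcal C}\gamma\big(g,x_{[t]}(q)\big)+\delta$$
at every $t$ where $E_t$ does not occur.

Every process in $\mathcal H_K$ has a $(K,0,0)$-cover, because $g_t(q)$ is a function of $Z_t$ and $q$.

**Lemma A.2 (Transfer).** *Suppose all $x\in\mathcal X$ satisfy $W_K(x)\le u$ and $D(x)\le\bar D$, where $u,\bar D\ge0$. If the process has a $(K,\delta,\varepsilon)$-cover, the gate satisfies*
$$(1-\eta)\,\mathbb E[\phi\,\psi(\pi^*)]\le u+\delta+\bar D\varepsilon+L\Big(8\eta+\frac{2h}n+2\sqrt{\ell/n}\Big).$$
*For any stationary process, the same bound holds with $u+\delta+\bar D\varepsilon$ replaced by $\bar D$.*

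The proof uses the first release in a period to fix a threshold. It uses the last release to audit the earlier ones, as in proofs of the maximal ergodic lemma.

*Proof.* **(1) Average over time.** Let $\phi_t$ and $\hat q_t$ be the decision and threshold computed from $S_{t-n+1},\dots,S_t$. For $j\le\ell\le h$,
$$\Pr\{S_{t+h}>\hat q_t\mid\mathcal F_t\}=\mathbb E[g_{t+h-j,j}(\hat q_t)\mid\mathcal F_t].$$
Put $N=n-m+1$, so that $(1-\eta)n\le N\le n$. Stationarity and Jensen's inequality give $N\,\mathbb E[\phi\,\psi(\pi^*)]\le\mathbb ET$, where
$$T=\frac1\ell\sum_{j=1}^\ell\sum_{t=1}^N\phi_t\,\psi\big(g_{t+h-j,j}(\hat q_t)\big).$$
If there is no release in $[N]$, then $T=0$ and we set $\sigma=\infty$. Otherwise let $\sigma$ and $\tau$ be the first and last release times in $[N]$. Note that $\sigma$ is a stopping time.

**(2) Fix a threshold.** Since $\tau-\sigma\le n-m$, the stretch $I=\{\sigma-m+1,\dots,\sigma\}$ lies in every window ending between $\sigma$ and $\tau$. The thresholds that are $\eta$-balanced on $I$ form an interval $[q^-,q^+)$ with finite $\mathcal F_\sigma$-measurable endpoints. By (R1), this interval contains $\hat q_t$ at every release time $t\in[N]$.

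Define $x_s=\mathbf 1\{S_s>q^-\}$ and $y_s=\mathbf 1\{q^-<S_s<q^+\}$. By (R2) at time $\tau$, the pattern $x$ on the window ending at $\tau$ belongs to $\mathcal X$. Applying (R2) to $q^-$ and to a threshold just below $q^+$ shows that $y$ sums to at most $4\eta m$ on each stretch of that window. At most $2n/m$ stretches cover the window, so $y$ sums to at most $8\eta n$ on it.

For $s\ge\sigma$, write $g_{s,j}=g_{s,j}(q^-)$ and $d_{s,j}=\mathbb E[y_{s+j}\mid\mathcal F_s]$. For every $q\in[q^-,q^+)$,
$$\psi(g_{s,j}(q))\le\psi(g_{s,j})+Ld_{s,j}.$$

Fix $j$. As $t$ ranges over release times, the indices $s=t+h-j$ are distinct and lie in $[\sigma,\tau+h-j]$. At most $2h$ of them exceed $\tau-\ell$, and $\psi\le L$. Hence, with $J=\{\sigma,\dots,\tau-\ell\}$ (possibly empty),
$$T\le2hL+\sum_{s\in J}\frac1\ell\sum_j\big[\psi(g_{s,j})+Ld_{s,j}\big].$$

**(3) Replace forecasts by outcomes.** Set $\xi_s=0$ for $s<\sigma$. For $s\ge\sigma$, set
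$$\xi_s=\frac1\ell\sum_j\big[\psi'(g_{s,j})(g_{s,j}-x_{s+j})+L(d_{s,j}-y_{s+j})\big].$$
The bound on the sum of $y$ gives
$$T\le2hL+8L\eta n+\sum_{s\in J}\gamma(g_s,x_{[s]})+\max_{v\le N}\Big|\sum_{s=1}^v\xi_s\Big|.\tag{4}$$

Each $\xi_s$ is $\mathcal F_{s+\ell}$-measurable, with $\mathbb E[\xi_s\mid\mathcal F_s]=0$ and $\mathbb E\xi_s^2\le L^2$. Along each residue class modulo $\ell$, the partial sums therefore form a martingale. Apply Doob's $L^2$ inequality to each class and then Cauchy–Schwarz across classes. The last term of (4) has expectation at most $2L\sqrt{\ell n}$.

**(4) Use the audit.** Take the set $\mathcal C$ that the cover provides for $q^-$. Assign each $s\in J$ where $E_s$ does not occur to a maximizing $g\in\mathcal C$. If $A$ is the set assigned to $g$, then affinity gives
$$\sum_{s\in A}\gamma(g,x_{[s]})\le|A|\,\psi\Big(|A|^{-1}\sum_{s\in A}x_{[s]}\Big).$$
Each remaining $s\in J$ has gain at most $\psi(x_{[s]})\le\bar D$. Thus
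$$\sum_{s\in J}\gamma(g_s,x_{[s]})\le nu+n\delta+\bar D\sum_{s=1}^N\mathbf 1_{E_s}.$$
Taking expectations in (4) proves the first claim. For the second, bound every gain by $\bar D$. □

### A.2 Proof of Theorem 2.4

**(a)** For the squared loss, take $L=2$ and note that $D\le1$. By (1), accepted patterns satisfy $W_K\le2\eta^2+3e_\ell+2wK/n$. Apply Lemma A.2 with the $(K,0,0)$-cover. The bound (2) follows because $\eta<1/2$ and
$$\eta\le6\Big(\frac{w\log n}{n}\Big)^{1/4}\le3\Big(\sqrt{\frac{w\log n}{\ell}}+\sqrt{\frac\ell n}\Big).$$

**(b)** Let $G(q)=\Pr\{S_1>q\}$. We claim that, with probability at least $1-4/n$, the following hold for all $q$:
$$\Big|\frac1{|I|}\sum_{t\in I}x_t(q)-G(q)\Big|\le e_{|I|}\quad\text{for all runs }I\subseteq[n]\text{ of length }\ell,\ m\text{ or }n,\tag{5}$$
$$\Big|\frac1\ell\sum_jx_{s+j}(q)\,x_{t+j}(q)-G(q)^2\Big|\le e_\ell\quad\text{for all }s,t\in[n-\ell]\text{ with }|s-t|\ge w.\tag{6}$$

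To prove (6), fix $s$ and $t$. Join $j\ne j'$ if an index in $\{s+j,t+j\}$ is at distance less than $w$ from an index in $\{s+j',t+j'\}$. This graph has degree less than $6w$, so it has a proper coloring with $6w$ colors.

A color class of size $a$ involves $2a$ scores at mutual distance at least $w$. Their joint law is within $2a\beta_S(w)$ of the product law in total variation. Under the product law, the variables $\min\{S_{s+j},S_{t+j}\}$ are i.i.d. with survival function $G^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their exceedance count is within $\sqrt{2a\log n}$ of its mean for all $q$, except with probability $2n^{-4}$.

Summing over the nonempty classes and using Cauchy–Schwarz gives (6) for this pair, except with probability $4n^{-3}$. The same argument with single scores gives (5) for each run. There are at most $n^2$ unordered pairs and runs in total, which proves the claim.

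On this event, (5) also holds for left limits in $q$. At most a fraction $\alpha$ of the scores exceed $\hat q$, and at least a fraction $\alpha-1/n$ are greater than or equal to $\hat q$. Continuity of $G$ gives
$$|G(\hat q)-\alpha|\le e_n+1/n\le\eta/2 .$$
With (5), this proves (R1).

If $q$ is $\eta$-balanced on one stretch, then $|G(q)-\alpha|\le5\eta/4$. Hence $q$ is $2\eta$-balanced on all stretches. Expanding the products and using (5) and (6) gives
$$c(s,t)\le(G(q)-\alpha)^2+3e_\ell\le2\eta^2+3e_\ell\qquad(|s-t|\ge w),$$
$$c(t,t)\le\alpha(1-\alpha)+2\eta+e_\ell .$$
So $x(q)\in\mathcal X$, and (R2) holds. □

### A.3 Upper Bounds in Theorem 2.6

Throughout this subsection, $w=1$.

**Part (a).** Take $\ell=\min\{h,\lceil\sqrt{n\log K/K}\rceil\}$. Then $K\ell=o(n)$ and $\log(K+1)/\ell\to r$.

Let the scores be i.i.d. uniform. The pattern $x^0=x(1-\alpha)$ is then i.i.d. $\mathrm{Bernoulli}(\alpha)$. We show that
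$$W_K(x^0)\le\Psi(r)+o_P(1).\tag{7}$$

Given $A_1,\dots,A_K$, let $A_{K+1}$ contain the unused indices of $[n-\ell]$. Then split all the sets by residue modulo $\ell$. Neither step decreases the objective, because $\psi$ is nonnegative and convex.

Within one residue class there are at most $n/\ell$ blocks $x^0_{[t]}$. They are disjoint and cover all but at most $2\ell$ positions. For a partition $A_1,\dots,A_{K+1}$ of this class, let $\bar x_{ij}$ be the mean of $x^0_{t+j}$ over $t\in A_i$. Let $\nu$ be the probability law that gives $\bar x_{ij}$ weight proportional to $|A_i|$. Then $W_K(x^0)\le\max\int\psi\,d\nu$, where the maximum is over residues and partitions. The means of all these laws are $\alpha+o_P(1)$, uniformly.

For a fixed residue and partition, the variables $V_{ij}=|A_i|\,\mathrm{kl}(\bar x_{ij}\|\alpha)$ are independent. Chernoff's bound gives $\Pr\{V_{ij}\ge v\}\le2e^{-v}$, so $\mathbb Ee^{\lambda V_{ij}}\le2/(1-\lambda)$ for $0<\lambda<1$. A union bound yields
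$$\Pr\Big\{\max\sum_{i,j}V_{ij}>v\Big\}\le\ell\,(K+1)^{n/\ell}\Big(\frac2{1-\lambda}\Big)^{(K+1)\ell}e^{-\lambda v}.$$
Therefore $\max\int\mathrm{kl}(y\|\alpha)\,d\nu(y)\le r/\lambda+o_P(1)$. Both $\psi$ and $\mathrm{kl}(\cdot\|\alpha)$ are continuous on $[0,1]$, so weak compactness gives $\max\int\psi\,d\nu\le\Psi(r/\lambda)+o_P(1)$. Letting $\lambda\uparrow1$ proves (7).

On the event (5), the balance checks pass as in Appendix A.2. On that event, every pattern examined in (R2) differs from $x^0$ in at most $2\eta n$ positions. Changing one position changes $W_K$ by at most $L/n$. Hence there are constants $u_n\to\Psi(r)$ such that the gate with $\mathcal X=\{W_K\le u_n\}$ is live. By Lemma A.2, its exposure is at most $\Psi(r)+o(1)$.

**Part (b).** The stated repeat rule has $\eta\to0$ and $e_\ell\to0$. It is live by Theorem 2.4(b). Accepted patterns have $M=o(1)$ and $D\le\alpha(1-\alpha)+o(1)$. Now apply (1) and Lemma A.2.

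**Part (c).** A random covering argument takes the place of the hidden state.

**Lemma A.3 (Information gives a cover).** *For the squared loss, any $b>0$ and any positive integers $R,R'$, every process in $\mathcal I_\Lambda$ has a cover with*
$$K=RR',\qquad\delta=\frac2{R'},\qquad\varepsilon=\frac{\Lambda+1}{b}+\frac{e^b(\ell+1)}{R}.$$

*Proof.* Let $Y_t=(S_{t+1},\dots,S_{t+\ell})$, and let $\Pi_t$ be its conditional law given $\mathcal F_t$. For a law $\Pi$ on $\mathbb R^\ell$, let $g(\Pi,q)$ be its vector of marginal exceedance probabilities. Put
$$\Gamma(\Pi,v)=\sup_q\gamma(g(\Pi,q),v).$$
By right-continuity, the supremum may be taken over rational $q$.

Draw independent copies $\Pi^1,\dots,\Pi^R$ of $\Pi_0$, independently of the process. Thresholding $Y_t$ produces at most $\ell+1$ binary vectors. Let $E_t$ be the event that $\Gamma(\Pi_t,v)>\max_i\Gamma(\Pi^i,v)$ for at least one of these vectors $v$. If $\Pi_t$ were independent of $Y_t$, exchangeability would give $\Pr(E_t)\le(\ell+1)/R$.

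Let $\imath$ be the log density of the joint law of $(\Pi_t,Y_t)$ with respect to the product of its marginals. Data processing gives $\mathbb E\imath\le\Lambda$. Also $\mathbb E\imath_-\le1/e$, because $-z\log z\le1/e$. Hence $\Pr\{\imath>b\}\le(\Lambda+1)/b$. Changing measure on $\{\imath\le b\}$ gives $\Pr(E_t)\le\varepsilon$. Fix a realization of $\Pi^1,\dots,\Pi^R$ for which this bound holds. By stationarity it holds at every $t$.

Each curve $q\mapsto g(\Pi^i,q)$ is monotone in every coordinate. The mean absolute difference between two of its points is therefore the absolute difference of their coordinate means. Thus $R'$ points approximate the whole curve within $1/R'$ in this distance.

For the squared loss,
$$\gamma(g,v)=\frac1\ell\sum_j\big[(v_j-\alpha)^2-(v_j-g_j)^2\big],$$
which is $2$-Lipschitz in $g$ for the same distance. Let $\mathcal C$ be the union of the $R$ approximating sets. Outside $E_t$, for every $q$ and $v=x_{[t]}(q)$,
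$$\gamma(g_t(q),v)\le\Gamma(\Pi_t,v)\le\max_i\Gamma(\Pi^i,v)\le\max_{g\in\mathcal C}\gamma(g,v)+2/R' .\qquad\square$$

For $\kappa<1$, take
$$R=\lfloor n/\log^2n\rfloor,\qquad R'=\lceil\log n\rceil,\qquad b=\log n-6\log\log n .$$
Since $\ell\le\lceil\log^2n\rceil$, this gives $K=o(n)$, $\delta\to0$ and $\varepsilon\to\kappa$. By (1), accepted patterns have $W_K=o(1)$. Lemma A.2 bounds the exposure by $\kappa\alpha(1-\alpha)+o(1)$. For $\kappa\ge1$, use the second claim of Lemma A.2. □

### A.4 Witnesses and Lower Bounds

A *labeled chain* is a stationary finite Markov chain $(Z_t)$ together with a map $\chi$ from states to $\{0,1\}$. Write $X_t=\chi(Z_t)$ and $p=\Pr\{X_{n+h}=1\mid Z_n\}$.

**Lemma A.4 (Hiding the state in the scores).** *For each $n$, take a prior on labeled chains with a common state space. Suppose the mixture law of $(X_1,\dots,X_n)$ is within $o(1)$ of $\mathrm{Bernoulli}(\alpha)^{\otimes n}$ in total variation. Consider any class containing these chains with all memoryless emission kernels. Every live sequence has exposure at least $\mathbb E\psi(p)-o(1)$ over this class, where the expectation includes the prior.*

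*Proof.* Let $K_0$ be the number of states, and put $U_0=(0,1-\alpha)$ and $U_1=(1-\alpha,1)$. Cut each interval into $K_0n^3$ equal cells. In each interval, color the cells uniformly at random so that every state receives $n^3$ of them. State $z$ emits a uniform point from the cells of color $z$ in $U_{\chi(z)}$.

For each fixed coloring, $S_n$ reveals $Z_n$, so $\pi=\pi^*$.

Now condition on the chain and its state path, and average over colorings. The law of the $n$ visited cells is invariant under permutations of the cells of each interval. The cells are distinct with probability at least $1-1/n$. Given distinctness, they are therefore uniform among distinct cells with the prescribed labels. Independent uniform draws from $U_{X_1},\dots,U_{X_n}$ have the same two properties.

It follows that the full mixture law of $O_n$ is within $o(1)$ of the i.i.d. uniform law. Under the mixture, $\mathbb E\phi\to1$ and $\hat q\to1-\alpha$ in probability. By stationarity, the mixture law of $S_{n+h}$ is also within $o(1)$ of uniform. Thus, for every $\delta>0$,
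$$\mathbb E|\pi-p|\le\Pr\{|\hat q-(1-\alpha)|>\delta\}+\Pr\{|S_{n+h}-(1-\alpha)|\le\delta\}\le2\delta+o(1).$$
Finally,
$$\mathbb E[\phi\,\psi(\pi)]\ge\mathbb E\psi(p)-L\,\mathbb E|\pi-p|-L\,\mathbb E(1-\phi),$$
and the supremum over the class is at least this mixture average. □

**Witness 1: a compressed preview of the future.** Suppose $K\to\infty$ and $(\log K)/h\to r>0$. We show that every live sequence has exposure at least $\Psi(r)-o(1)$ over $\mathcal H_K$.

Take a finitely valued $Y\in[0,1]$ with mean $\alpha$ and $r_0:=\mathbb E\,\mathrm{kl}(Y\|\alpha)<r$. Such variables approach the value $\Psi(r)$. Indeed, $\Psi$ is continuous, and one can replace any $Y$ by its conditional mean on a fine partition of $[0,1]$.

Let $X\mid Y\sim\mathrm{Bernoulli}(Y)$, so that $I(X;Y)=r_0$. Put $f(x,y)=\psi(y)+\psi'(y)(x-y)$, so that $\mathbb Ef(X,Y)=\mathbb E\psi(Y)$. Fix $\delta>0$ with $r_0+\delta<r$.

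Apply Shannon's rate–distortion theorem (Cover & Thomas, 2006, Chapter 10) to the bounded distortion $\max f-f$. It gives an integer $b$ and a map $c$ on $\{0,1\}^b$ with the following properties. The map takes at most $e^{b(r_0+\delta)}$ values in $[0,1]^b$, and for $\mathbf X\sim\mathrm{Bernoulli}(\alpha)^{\otimes b}$,
$$\frac1b\sum_{i=1}^b\mathbb Ef\big(\mathbf X_i,c_i(\mathbf X)\big)\ge\mathbb E\psi(Y)-\delta .$$

Cut an i.i.d. $\mathrm{Bernoulli}(\alpha)$ sequence into blocks of length $b$, with a uniform phase. Let the state consist of the phase, the current block, and the codewords of the next $\lceil h/b\rceil$ blocks.

This is a stationary Markov chain. At a block boundary it draws the new block given its codeword, shifts the list, and appends an independent codeword. Its labels are exactly i.i.d. It has at most $b\,2^be^{(h+b)(r_0+\delta)}$ states, which is at most $K$ for large $n$.

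The state $Z_n$ determines the position of time $n+h$ within its block, and the codeword of that block. Since $f(\cdot,y)$ is affine and lies below $\psi$, conditioning on $Z_n$ gives $\mathbb E\psi(p)\ge\mathbb E\psi(Y)-\delta$. Lemma A.4 completes the argument.

**Witness 2: a memorized passage.** Suppose $h=o(n)$ and $K/n\to\kappa>0$. We show that every live sequence has exposure at least $\bar\psi\min\{1,\kappa\}-o(1)$ over $\mathcal H_K$.

Fix $0<\kappa'<\min\{1,\kappa\}$ and $\delta>0$. The chain alternates between two phases:

- It passes deterministically through $a=\lfloor\kappa'n\rfloor$ *passage* states. The prior draws their labels once, i.i.d. $\mathrm{Bernoulli}(\alpha)$.
- It then passes through $R=\lceil\sqrt n\rceil$ timer stages. Each has a geometric holding time of mean $\mu/R$, where $\mu=(1-\kappa'+\delta)n$. In this phase it draws a fresh $\mathrm{Bernoulli}(\alpha)$ label at every step.

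Storing the fresh label doubles the timer states, so the chain has $a+2R\le K$ states for large $n$.

A timer phase has mean $\mu$ and variance at most $\mu^2/R$. By Chebyshev's inequality, it lasts at least $n-a$ steps with probability $1-o(1)$. At most $n/a+1$ timer phases start in the window. Hence, with probability $1-o(1)$, no passage state is visited twice in the window. Conditionally on any such itinerary, the labels are exactly i.i.d. under the prior.

The stationary probability of being in one of the first $a-h$ passage states is
$$\frac{a-h}{a+\mu}\to\frac{\kappa'}{1+\delta}.$$
In those states $p$ equals a memorized label, so $\psi(p)$ has prior mean $\bar\psi$. Apply Lemma A.4, then let $\delta\downarrow0$ and $\kappa'\uparrow\min\{1,\kappa\}$.

**Witness 3: an occasional cycle.** Suppose $\Lambda/\log n\to\kappa>0$, and fix $0<\kappa'<\min\{1,\kappa\}$. With probability $\kappa'$, the chain runs forever around a cycle of $n$ states with uniform phase. The prior draws the labels of the cycle i.i.d. $\mathrm{Bernoulli}(\alpha)$. Otherwise the chain runs on two further states that produce fresh i.i.d. $\mathrm{Bernoulli}(\alpha)$ labels.

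Under the prior, $n$ consecutive labels are exactly i.i.d., and $\mathbb E\psi(p)=\kappa'\bar\psi$. For any memoryless emissions, past and future scores are independent given $Z_0$. Their mutual information is therefore at most
$$H(Z_0)\le\kappa'\log n+2\log2\le\Lambda$$
for large $n$. By Lemma A.4, every live sequence has exposure at least $\bar\psi\min\{1,\kappa\}-o(1)$ over $\mathcal I_\Lambda$.

The lower bounds are trivial when $r=0$ or $\kappa=0$. For the squared loss, $\bar\psi=\alpha(1-\alpha)$. Witnesses 1–3 therefore match the upper bounds of Appendix A.3, which proves Theorem 2.6. □

### A.5 Proof of Theorem 2.5

**Sufficiency.** Since $\psi(y)\le L|y-\alpha|$, Cauchy–Schwarz reduces the claim to the squared loss. Along the indices with $K<\sqrt n$, apply Theorem 2.6(a) with $r=0$. Along the remaining indices, $\log n\le2\log K=o(h)$, so Theorem 2.6(b) applies with $\kappa=0$.

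**Necessity.** Because $\psi>0$ on $(\alpha,1]$, we have $\bar\psi>0$ and $\Psi(r)>0$ for every $r>0$.

If $(\log K)/h\not\to0$, Witness 1 keeps the exposure bounded away from zero along a subsequence. If $h=o(n)$ but $K/n\not\to0$, Witness 2 does the same.

It remains to treat a subsequence on which $h\ge\theta n$ for some $\theta>0$. Take a symmetric two-state chain that switches with probability $1/n$ at each step. The first state emits $\mathrm{Unif}(0,1)$ and the second emits $\mathrm{Unif}(1,2)$.

With probability tending to $1/(2e)$, the whole window is spent in the first state. Conditionally on this event the scores are i.i.d. uniform. A live rule then releases with probability $1-o(1)$, and $\hat q\to1-\alpha$ in probability. The chain is in the second state at time $n+h$ with conditional probability
$$\rho=\tfrac12\big(1-(1-2/n)^h\big)\ge\tfrac12\big(1-e^{-2\theta}\big).$$
Hence, on this event,
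$$\pi=\rho+(1-\rho)(1-\hat q)=\alpha+(1-\alpha)\rho+o_P(1).$$
The exposure is again bounded away from zero along the subsequence. □
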